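# Key length of unconditionally secure ciphers when only one party knows the source statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropically secure encryption of $n$-bit messages whose distribution lies in a given family $P$. Ryabko showed that, if neither party knows the distribution, a key of $\log S_P+2\log(1/\epsilon)+O(1)$ bits suffices, where $S_P$ is the Shtarkov sum and $\epsilon$ is the leakage. We find how far this can be improved, for the worst family with a given $S_P$, when one party knows the distribution.

If this party is the receiver and a small decryption error $\delta$ is allowed, then $r$ rounds of communication reduce the main term to $(\log S_P)/r$. This is asymptotically optimal, including the constant, when $\epsilon\to0$, $\delta\le\epsilon/2$, and the feedback length, $1/\delta$ and $\log S_P$ are subexponential in $(\log S_P)/r$.

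If this party is the sender, then every key bit saved, beyond a constant number, costs $\Theta(1/\epsilon^2)$ transmitted bits, whatever the number of rounds. Here we assume $\epsilon+\delta\le1/8$, $\delta\le1/n$, $\log S_P\le n-2\log(1/\epsilon)$, and a key of at least $2\log(1/\epsilon)+5$ bits.

**Keywords:** *cryptography, unconditionally secure cipher, entropic security, universal code, feedback, lower bound.*

## 1 Introduction

Suppose that Alice sends a message to Bob over a line observed by Eve, whose computing power is unlimited. Shannon [1] proved that perfect secrecy requires a key at least as long as the entropy of the message. Russell and Wang [2] and Dodis and Smith [3] showed that the key can be much shorter if Eve is allowed a small advantage $\epsilon$, the leakage, in guessing functions of the message. For $n$-bit messages of min-entropy at least $n-\Delta$, a key of $\Delta+2\log(1/\epsilon)+O(1)$ bits is sufficient, and for small leakage $\Delta-O(1)$ bits are necessary [3].

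Ryabko combined these ciphers with data compression and randomisation. If both parties know the distribution, his key has $2\log(1/\epsilon)+O(1)$ bits [4]. If both know only a family $P$ containing it, the key is longer by $\log S_P$ [5]. By the lower bound just quoted, this term cannot in general be reduced for ordinary ciphers.

The present paper concerns the two intermediate cases. A server may have collected statistics that a reporting device does not have, or an author may know her own source better than her reader does. The informed party could describe the distribution to the other, but the description may be exponentially long. To our knowledge, no other general improvement on [5] was known in these cases.

The two cases turn out to be very different. If Bob is informed, $r$ rounds divide the term $\log S_P$ by $r$, at the price of a small decryption error and logarithmic additive terms (Theorem 1). Our main result, Theorem 2, shows that for the worst family and small leakage and error, no cipher does substantially better unless Bob's feedback is exponentially long in $(\log S_P)/r$. If Alice is informed, she can exchange key bits for ciphertext bits at a rate of order $1/\epsilon^2$ (Theorem 3). For the worst family, in the range given in the abstract, interaction cannot improve this order (Theorem 4).

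Communication with one informed party has been studied without secrecy. Adler and Maggs [6] introduced the model of an informed receiver, and round lower bounds for it were proved in [7]. Those bounds rely on Alice sending few bits, whereas in Theorem 2 she may send any number. Compression without a common prior is considered in [8].

Several of our tools are known. The first cipher uses incremental hashing with a stop signal, cf. [9, 10]; here the moment of stopping must also be hidden. The second uses decoys, as honeywords [11] do, and expanders, as in [3]. The lower bounds use the density-restoring partition of Göös, Pitassi and Watson [12] and a random test in the spirit of Radhakrishnan and Ta-Shma [13].

## 2 Definitions and preliminaries

### 2.1 Basic concepts

The message $M\in\{0,1\}^n$ has a distribution $p\in P$. The key $K$ is uniform on $\{0,1\}^k$ and independent of $M$. Both parties may use private random bits. Logarithms are binary.

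In each round of an *$r$-round cipher*, Bob sends a word and then Alice sends a word. The lengths of the words are fixed in advance and may be zero. Eve knows $p$ and sees the whole transcript $T$. We write $L$ for the length of $T$ and $B$ for the number of bits sent by Bob. At the end Bob computes an answer from $T$ and $K$.

A party is *informed* if its rules, including the answer in Bob's case, may depend on $p$. Otherwise they depend only on $P$. The cipher has *error* $\delta$ if, for every $p\in P$, the answer differs from $M$ with probability at most $\delta$.

**Definition 1** [3, 5]. A cipher is *$\epsilon$-entropically secure* for $P$ if for every $p\in P$ and every adversary $A$ there is a random variable $\hat A$, independent of $M$, such that for all functions $f$
$$|\Pr\{A(T)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon. \tag{1}$$

Our lower bounds use only the following consequence of (1):
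$$\Pr\{A(T)=f(M)\}\le\max_z\Pr\{f(M)=z\}+\epsilon. \tag{2}$$

**Definition 2** [3, 5]. A cipher is *$\epsilon$-indistinguishable* for $P$ if there is one distribution that is within statistical distance $\epsilon$ of the distribution of $T$ for every $p\in P$.

### 2.2 Universal coding and randomisation

The Shtarkov sum [14] of a family is $S_P=\sum_x\sup_{p\in P}p(x)$. For an integer $1\le\Delta\le n$, let $P_\Delta$ consist of all $p$ with $\max_xp(x)\le2^{\Delta-n}$. Then $\log S_{P_\Delta}=\Delta$, and $P_n$ is the family of all distributions.

Throughout, $N=n+1$ and $d=\lceil\log S_P\rceil+2$. Both of our ciphers begin with Ryabko's transformation.

**Lemma 1** [5]. *There is a randomised map $\phi:\{0,1\}^n\to\{0,1\}^N$, depending only on $P$, such that $M$ can be recovered from $X=\phi(M)$ and, for every $p\in P$, the distribution $\pi$ of $X$ satisfies $\pi(x)\le2^{d-N}$.*

*Proof.* Let $q(m)=\sup_pp(m)/S_P$. Take a prefix-free code with lengths $\lceil-\log((q(m)+2^{-n})/2)\rceil$. These are at most $N$ and at most $2-\log q(m)$. Extend the codeword to length $N$ by random bits. Each extension of the codeword of a possible message $m$ has probability at most $2^{2-N}p(m)/q(m)\le2^{d-N}$. ∎

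Since $M$ is a function of $X$, it suffices to transmit $X$ and hide all functions of $X$.

### 2.3 A criterion of security

We use a standard second-moment argument, cf. [3, 15].

**Lemma 2.** *Let $G$ be a distribution on transcripts. Suppose that for every function $f$ we can write $\Pr\{T=t,f(X)=z\}=G(t)W_z(t)$ with $\sum_z\operatorname{Var}_GW_z\le\epsilon^2$. Then (1) holds for all functions of $X$, and $T$ is within statistical distance $\epsilon/2$ of $G$.*

*Proof.* Let $\hat A=A(T')$, where $T'$ is an independent sample from $G$. Since $E_GW_z=\Pr\{f(X)=z\}$, the left side of (1) is at most
$$E_G\max_z|W_z-E_GW_z|\le\Big(\sum_z\operatorname{Var}_GW_z\Big)^{1/2}.$$
A constant $f$ gives the second claim. ∎

## 3 The cipher for an informed receiver

A simple example explains the idea. Let $p$ be uniform on a set of $2^h$ words that Bob knows. Alice sends $t$ bits of a hash of her message, masked by an $m$-bit key repeated periodically. Bob learns $t$ bits and Eve learns $t-m$, so roughly any $t$ between $h$ and $h+m$ gives both decryption and secrecy. Alice does not know $h$. She therefore pauses about every $m$ bits, and Bob tells her secretly when to switch to random bits.

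**Constructing the cipher.**

i) Put $b=\lceil d/r\rceil$, $g=\lceil\log(1/\delta)\rceil$ and $m=b+g+\lceil2\log(1/\epsilon)\rceil+2$. The key consists of a *pad* of $m$ bits and a *password* of $\lceil\log r\rceil$ bits.

ii) Put $t_0=0$ and $t_i=\max\{0,N-(r-i)b\}$ for $1\le i\le r$.

iii) For each $x$, Bob finds the least $i<r$ with $\pi(x)2^{t_i}\ge2^g$ and calls it $\tau(x)$. If there is none, $\tau(x)=r$. Write $t(x)=t_{\tau(x)}$.

Note that
$$\pi(x)2^{t(x)}\le2^{b+g}. \tag{3}$$
For $\tau(x)=1$ this follows from Lemma 1. For $\tau(x)>1$ it follows from the minimality of $\tau(x)$.

**Use of the cipher.** Identify $\{0,1\}^N$ with the field of $2^N$ elements. Alice chooses a uniform nonzero element $U$ and sends it in the first round. She adds the periodically repeated pad to $UX$, and in round $i$ she sends bits $t_{i-1}+1,\dots,t_i$ of the result. Once she has heard the password, she sends random bits in their place.

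Bob is silent in the first round. After round $i<r$, if he has not yet stopped, he looks for an $x'$ with $\tau(x')=i$ such that $Ux'$ begins with the $t_i$ decrypted bits. If there is one, he stops, accepts the first such $x'$, and sends the password as his next word. In all other cases, including after stopping, he sends a uniformly chosen word of the same length that differs from the password and from his earlier words. If he never stops, he recovers $X$ from the whole of $UX$.

**Theorem 1.** *Let $P$ be any family, $r\ge1$ and $0<2\delta\le\epsilon<1$. The described cipher, in which only Bob is informed, has error $\delta$ and is $\epsilon$-entropically secure and $\epsilon$-indistinguishable. Alice sends $2n+2$ bits, Bob sends $(r-1)\lceil\log r\rceil$ bits, and*
$$k\le\frac{\log S_P}{r}+\log r+2\log\frac1\epsilon+\log\frac1\delta+8.$$

*Proof.* The lengths follow from the construction and from $b\le(\log S_P)/r+3$.

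Consider an ideal run, in which Bob accepts $X$ exactly after round $\tau(X)$. The real run can differ from it only if, for some $x'\ne X$ with $\tau(x')<r$, the words $Ux'$ and $UX$ agree in their first $t(x')$ bits. The word $U(x'\oplus X)$ is uniform among nonzero words. So this has probability at most $\sum_{x'}2^{-t(x')}\le2^{-g}\sum_{x'}\pi(x')\le\delta$, where the sums are over such $x'$.

Fix $X=x$ in the ideal run. Bob's words are distinct, and their distribution is invariant under renaming of words because the password is uniform. Hence they form a uniform sequence of distinct words. This sequence is independent of $U$ and of the other $N$ bits sent by Alice, which we call $C$.

Let $G$ be the distribution in which this sequence, $U$ and $C$ are independent and uniform. Let $\Pi_t$ be the subspace of words whose first $t$ bits have period $m$. The codimension of $\Pi_{t(x)}$ is $e(x)=\max\{0,t(x)-m\}$. Given $X=x$, the transcript has density
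$$w_x=2^{e(x)}\,\mathbf 1\{C\oplus Ux\in\Pi_{t(x)}\}$$
with respect to $G$. Thus $\operatorname{Var}_Gw_x=2^{e(x)}-1\le2^{t(x)-m}$.

If $x\ne x'$ and $t(x)\le t(x')$, then $\Pi_{t(x')}\subseteq\Pi_{t(x)}$, and so
$$E_Gw_xw_{x'}=2^{e(x)}\Pr\{U(x\oplus x')\in\Pi_{t(x)}\}\le1.$$
The covariances are therefore nonpositive. For $W_z=\sum_{f(x)=z}\pi(x)w_x$, inequality (3) gives
$$\sum_z\operatorname{Var}_GW_z\le\sum_x\pi(x)^22^{t(x)-m}\le2^{b+g-m}\le\epsilon^2/4.$$
Apply Lemma 2 and add $\delta$ to return to the real run. Indistinguishability follows because $G$ does not depend on $p$. ∎

## 4 The lower bound for an informed receiver

Some dependence on $B$ is unavoidable in a lower bound, since Bob could send a complete code for $p$ and then use the cipher of [4].

**Theorem 2.** *Suppose that an $r$-round cipher, in which only Bob is informed, is $\epsilon$-entropically secure for $P_\Delta$ and has error $\delta$. Then, for every integer $1\le j\le\Delta$,*
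$$k\ge\frac{j}{j+1}\,(1-j\epsilon-\delta)\,\frac{\Delta}{r}-12\log(B+\Delta)-16. \tag{4}$$

The hard source mixes random sets of many sizes $2^h$. Until Alice has sent about $h$ bits of information, the conversation hardly depends on $h$. If the key is short, then for many $h$ this information jumps in one round from well below $h$ to well above $h+k$, and the message becomes conspicuous to Eve. The difficulty is that the parties can make other words conspicuous too. We show that Eve can discard all but $j$ of the conspicuous words.

We need a version of the partition from [12].

**Lemma 3.** *Let $\lambda$ be the uniform distribution on a finite product set of tables $F=(F(u))_u$. Let $\beta$ be a function from tables to $[0,1]$, and let $s,\theta>0$. The tables can be partitioned into a remainder and cells so that:*

*i) the sum of $\lambda(F)\beta(F)$ over the remainder is at most $2^{-s}$;*

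*ii) each cell has at most $s/\theta$ fixed positions, and under the distribution proportional to $\beta$ on the cell, any $l$ other positions take any prescribed values with probability at most $2^{\theta l}$ times their probability under $\lambda$.*

*Proof.* Let $\Omega$ be the set of tables not yet covered. If it satisfies i), stop. Otherwise let $\mu$ be the distribution proportional to $\beta$ on $\Omega$, so that $\mu\le2^s\lambda$. Choose a maximal set $V$ of positions for which some values $y$ satisfy
$$\mu\{F_V=y\}\ge2^{\theta|V|}\lambda\{F_V=y\}.$$
Such a set exists because the empty set qualifies, and $|V|\le s/\theta$. Make $\Omega\cap\{F_V=y\}$ a cell with fixed positions $V$, and repeat. The maximality of $V$ gives ii). ∎

*Proof of Theorem 2.* Put
$$s=B+4\Delta,\quad\theta=1/\Delta,\quad a=\lceil\log(s\Delta^3)\rceil,\quad c=\lceil k/j+4\log\Delta\rceil+2,\quad R=\Delta-a.$$
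Then $a\le4\log(B+\Delta)+3$. We may assume $k\le\Delta$, $r\le\Delta$ and $R\ge1$, since otherwise (4) is trivial. Extend the parties' rules arbitrarily to all inputs and histories.

*Step 1: the source.* Call the integers $n-R<h\le n$ *levels*. Every level exceeds $a$. A *position* is a binary word $u$ whose length is a level. A table $F$ assigns to each position $u$ a word $F(u)$ of length $n-|u|$. Let
$$Y_h=\{uF(u):|u|=h\},$$
and let $p_F$ be the average, over the levels, of the uniform distributions on $Y_h$. Then $\max p_F\le2^{\Delta-n-a}$. So $p_F\in P_\Delta$ and $\max p_F\le2^{-a}$.

We compare three experiments. In each, $F$ is uniform and Bob follows his rules for $p_F$.

- Under $\Pr_h$, the message is uniform on $Y_h$. Averaging over $h$ gives the real use of the cipher.
- Under $\Pr_0$, the message is uniform on $\{0,1\}^n$ and independent of $F$.
- Under $\Pr_*$, the message is as under $\Pr_0$, but Bob has a uniform key independent of Alice's key $K$.

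For every event $\mathcal E$ determined by $(F,M,K,T)$,
$$\Pr\nolimits_h(\mathcal E)=2^{n-h}\Pr\nolimits_0(\mathcal E,\,M\in Y_h),\qquad\Pr\nolimits_0(\mathcal E)\le2^k\Pr\nolimits_*(\mathcal E). \tag{5}$$

*Step 2: the information sent by Alice.* Let $T_i$ be the transcript of the first $i$ rounds. Given the message $x$, the table $F$, and the keys $\kappa$ of Alice and $\kappa'$ of Bob, the probability of $T_i=t$ is a product $\alpha(x,\kappa,t)\beta(F,\kappa',t)$. Each factor is the probability that one party produces its words of $t$ on hearing those of the other. In particular, $\beta$ does not depend on Alice's last word, and
$$\sum_t\alpha(x,\kappa,t)\le2^B. \tag{6}$$

Let $\bar\beta(F,t)$ be the average of $\beta$ over the key. Given $(M,K,T_i)$, the distribution of $F$ is proportional to $\beta(\cdot,K,T_i)$ under $\Pr_0$, and to $\bar\beta(\cdot,T_i)$ under $\Pr_*$.

Define
$$\iota(x,\kappa,t)=n+\log\frac{\alpha(x,\kappa,t)}{\sum_y\alpha(y,\kappa,t)},$$
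with value $-\infty$ if the numerator vanishes. Put $\iota_i=\iota(M,K,T_i)$, so that $\iota_0=0$.

Suppose that a set $Z$ of at most $z$ words is determined by $F$, $K$, $T_i$ and Bob's next word, if any. Under $\Pr_0$, the conditional probability of $M=x$ given these data is $2^{\iota(x,K,T_i)-n}$. Hence (5) gives
$$\Pr\nolimits_h\{M\in Z,\ \iota_i\le h-a\}\le z2^{-a}. \tag{7}$$

*Step 3: hits.* For each level $h$ put
$$Q_h(t)=\{x:\max_\kappa\iota(x,\kappa,t)>h+k+c\}.$$
Each key contributes at most $2^{n-h-k-c}$ words, so $|Q_h(t)|\le2^{n-h-c}$.

We define *hits* round by round. Let $\nu_i$ be the minimum of $j$ and the total number of hits in the first $i$ rounds, with $\nu_0=0$. It will be a function of $(F,T_i)$. For each transcript $t$ of $i$ rounds, apply Lemma 3, by a fixed procedure, to the functions
$$\beta(\cdot,\kappa,t)\quad(\kappa\in\{0,1\}^k)\qquad\text{and}\qquad\bar\beta(\cdot,t)\,\mathbf 1\{\nu_{i-1}=\nu\}\quad(0\le\nu\le j).$$
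The actual values of $K$, $T_i$ and $\nu_{i-1}$ select one partition of each kind. We call them the *private* and the *public* partition of round $i$. Neither depends on Alice's word in round $i$.

A position is *privately free* in round $i$ if $F$ lies in a cell of the private partition and the position is not fixed in that cell. *Publicly free* positions are defined in the same way. A *hit* of round $i$ is a publicly free position $u$ with $uF(u)\in Q_{|u|}(T_i)$. The hits are determined by $F$ and $T$, without the key.

*Step 4: three estimates.* For a level $h$, let $u^*$ be the prefix of $M$ of length $h$. Given $M$, the event $M\in Y_h$ prescribes the single entry $F(u^*)$, and its probability under $\lambda$ is $2^{h-n}$.

(a) Let $\mathcal A_i$ be the event that $\iota_{i-1}\le h-a$ but $u^*$ is not free in both senses in round $i$. We claim that $\Pr_h(\mathcal A_i)\le4\Delta^{-2}$.

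By (6) and Lemma 3 i), the table lies in the private remainder with $\Pr_0$-probability at most $2^{B-s}$. It lies in the public remainder with $\Pr_*$-probability at most $(j+1)2^{B-s}$. By (5), each of these events has $\Pr_h$-probability at most
$$2^{\Delta+k}(j+1)2^{-4\Delta}\le(\Delta+1)4^{-\Delta}\le\Delta^{-2}.$$
If $u^*$ is fixed in a cell, then under $\Pr_h$ the message is one of the at most $s\Delta$ words $uF(u)$ with $u$ fixed. By (7) for round $i-1$, each of the two partitions contributes at most $s\Delta2^{-a}\le\Delta^{-2}$. This proves the claim.

(b) Let $\mathcal B_i$ be the event that $u^*$ is privately free in round $i$ and $h-a<\iota_i\le h+k+c$. Under $\Pr_0$, condition on $M,K,T_i$ and the private cell. Lemma 3 ii) with $l=1$, together with (5), gives
$$\Pr\nolimits_h(\mathcal B_i)\le2^{\theta}\Pr\nolimits_0\{h-a<\iota_i\le h+k+c\}.$$
The experiment $\Pr_0$ does not depend on $h$, and each value of $\iota_i$ satisfies these inequalities for at most $k+a+c$ levels. So the average of $\Pr_h(\mathcal B_i)$ over $h$ is at most $2^\theta(k+a+c)/R$.

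(c) Let $\mathcal C_i$ be the event that $u^*$ is publicly free in round $i$, and that $\nu_{i-1}$ plus the number of hits of round $i$ other than $u^*$ is at least $j$. We claim that $\Pr_h(\mathcal C_i)\le\Delta^{-2}$.

Under $\Pr_*$, condition on $M,K,T_i,\nu_{i-1}$ and the public cell. (On the remainder there are no free positions and no hits.) Let $\rho_u$ be the fraction of extensions of $u$ that lie in $Q_{|u|}(T_i)$. Then $\sum_u\rho_u\le R2^{-c}$. Put $\rho=2R2^{-c}$. Lemma 3 ii) and a union bound over sets of $l$ free positions give two conditional bounds:

- round $i$ has at least $l$ hits with probability at most $\rho^l$;
- if $u^*$ is publicly free, then the probability that $M\in Y_h$ and round $i$ has at least $l$ hits other than $u^*$ is at most $2^{h-n+1}\rho^l$.

The first bound gives, by induction on $i$ and for $l\le j$,
$$\Pr\nolimits_*\{\nu_i\ge l\}\le\sum_{\nu=0}^l((i-1)\rho)^\nu\rho^{l-\nu}\le(i\rho)^l,$$
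where $0^0=1$. The same sum with the second bound gives $\Pr_*(\mathcal C_i,M\in Y_h)\le2^{h-n+1}(i\rho)^j$. By the choice of $c$ we have $r\rho\le2^{-k/j}/(2\Delta^2)$. So (5) yields
$$\Pr\nolimits_h(\mathcal C_i)\le2^{k+1}(r\rho)^j\le\Delta^{-2}.$$

*Step 5: the attack.* Eve lists the hits in the order of the rounds and chooses a uniform index from $1,\dots,j$. If her list has a hit $u$ with this index, she outputs $uF(u)$. For each fixed $F$ this is an adversary against $p_F$. By (2) with $f(M)=M$, she succeeds with probability at most $\epsilon+2^{-a}$.

Now let $h$ be a uniform level. Applying (7) to Bob's answer shows that $\iota_r\le h-a$ has probability at most $\delta+2^{-a}$. Otherwise there is a first round $i\ge1$ with $\iota_i>h-a$. If none of $\mathcal A_i,\mathcal B_i,\mathcal C_i$ occurs, then $u^*$ is a hit of round $i$ and is among the first $j$ hits. Eve then succeeds with probability at least $1/j$. Summing the three estimates over the $r\le\Delta$ rounds, we obtain
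$$j(\epsilon+2^{-a})\ge1-\delta-2^{-a}-\frac5\Delta-\frac{2^\theta r(k+a+c)}{R}.$$

Put $\gamma=1-j\epsilon-\delta$. Since $(j+1)2^{-a}\le1/\Delta$, we have $r(k+a+c)\ge2^{-\theta}R(\gamma-6/\Delta)$. Also $2^{-\theta}R\ge\Delta-a-1$ and $\gamma\le1$. Therefore
$$r(k+a+c)\ge\gamma\Delta-a-7,$$
which is trivially true as well when $\gamma<6/\Delta$. Substituting the bounds for $a$ and $c$ gives
$$(1+1/j)k\ge\gamma\Delta/r-12\log(B+\Delta)-16,$$
and (4) follows. ∎

For $0<\epsilon<1$, the choice $j=\min\{\Delta,\lfloor\epsilon^{-1/2}\rfloor\}$ gives
$$k\ge(1-2\sqrt\epsilon-\delta)\frac\Delta r-12\log(B+\Delta)-17.$$
Together with Theorem 1, this proves part i) below. Part ii) follows from Theorem 1 and (4) with $j=1$.

**Corollary.** *Let only Bob be informed, and let $0<2\delta\le\epsilon$.*

*i) Suppose that Bob may send $B\ge(r-1)\lceil\log r\rceil$ bits, that $\epsilon\to0$, and that $\log(B+\Delta)+\log(1/\delta)=o(\Delta/r)$. Then the least key length of an $r$-round cipher for $P_\Delta$ is $(1+o(1))\Delta/r$.*

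*ii) Fix $\epsilon$ and $\delta$ with $\epsilon+\delta<1$. For the family of all distributions on $\{0,1\}^n$, a key of $O(\log n)$ bits with polynomial communication is attainable in $O(n/\log n)$ rounds, and requires $\Omega(n/\log n)$ rounds.*

## 5 The case of an informed sender

We measure the saving over the cipher of [5], up to an additive constant, by
$$\sigma=\log S_P+2\log(1/\epsilon)-k.$$

### 5.1 The cipher

Alice encrypts with a key of full length, part of which she chooses herself. She publishes this part in a list of decoys, and the secret key says where in the list it is.

Marcus, Spielman and Srivastava [16] proved that bipartite Ramanujan multigraphs exist for every size and every degree $D\ge3$. Consequently there are permutations $\psi_1,\dots,\psi_D$ of $\{0,1\}^N$ such that, for uniform $C$ and every real function $\varphi$,
$$\operatorname{Var}\Big(\frac1D\sum_{l}\varphi(\psi_l^{-1}C)\Big)\le\frac4D\operatorname{Var}\varphi(C). \tag{8}$$

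**Constructing the cipher.**

i) Let $J$ be the power of two in $[10/\epsilon^2,20/\epsilon^2)$. Split the key into an index $i\in\{1,\dots,J\}$ and a word $\kappa$ of $k-\log J$ bits. Put $\ell=d+2-k+\log J$.

ii) Choose two systems of permutations satisfying (8). The first consists of $2^{d+2}$ permutations $\psi_{\kappa,y}$ with $y\in\{0,1\}^\ell$. The second is $\chi_1,\dots,\chi_J$.

iii) Let $V=\psi_{\kappa,y}(X)$, where $X$ obeys $\pi$ and $\kappa,y$ are uniform and independent. Alice computes the conditional distribution $\omega(\cdot\mid v)$ of $y$ given $V=v$. It is arbitrary if $v$ has probability zero.

**Use of the cipher.** Alice chooses $y$ uniformly and computes $C=\chi_i(\psi_{\kappa,y}(X))$. She puts $y_i=y$. For each $l\ne i$ she independently draws $y_l$ from $\omega(\cdot\mid V_l)$, where $V_l=\chi_l^{-1}(C)$. She sends $(C,y_1,\dots,y_J)$. Bob selects $y_i$ and inverts the two permutations.

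**Theorem 3.** *Let $P$ be any family, $0<\epsilon<1$, $k\ge2\log(1/\epsilon)+5$ and $\sigma\ge0$. The described cipher, in which only Alice is informed and Bob is silent, has no error, is $\epsilon$-entropically secure, and has*
$$L\le n+1+20(\sigma+10)/\epsilon^2.$$

*Proof.* We have $\log J\le k$, $0<\ell\le\sigma+10$ and $L=N+J\ell$. This gives the length.

Let $G$ be the distribution in which $C$ is uniform and, given $C$, all the $y_l$ are drawn independently from $\omega(\cdot\mid V_l)$. For a function $f$, put $Z_z(v)=2^N\Pr\{V=v,f(X)=z\}$ and $Z=\sum_zZ_z$. By (8) and Lemma 1, $EZ^2\le1+4\cdot2^d/2^{d+2}=2$ for a uniform argument.

Averaging over the secret index shows that the functions in Lemma 2 are
$$W_z=\frac1J\sum_{l=1}^JZ(V_l)\Pr\{f(X)=z\mid V=V_l,\ y=y_l\}.$$
Under $G$ and given $C$, the summands are independent and have means $Z_z(V_l)$. The expected conditional variances of $W_z$, summed over $z$, are therefore at most $EZ^2/J$. By (8), the variances of the conditional means sum to at most $(4/J)\sum_zEZ_z^2\le4EZ^2/J$. Thus $\sum_z\operatorname{Var}_GW_z\le10/J\le\epsilon^2$. ∎

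### 5.2 The lower bound

**Theorem 4.** *Let $\epsilon>0$, $\epsilon+\delta\le1/8$, $\delta\le1/n$ and $\Delta\le n-2\log(1/\epsilon)$. Suppose that a cipher with any number of rounds, in which only Alice is informed, is $\epsilon$-entropically secure for $P_\Delta$ and has error $\delta$. Then*
$$L\ge n-4+\frac{\sigma-14}{3200\,\epsilon^2}.$$

*Proof.* Let $F$ map $\{0,1\}^{n-1-\Delta}$ to $\{0,1\}^\Delta$, and put $Y=\{1uF(u)\}_u$. Define a source $p_F$ as follows. The first bit $M_1$ is uniform. If $M_1=0$, the other bits are uniform, and if $M_1=1$, the message is uniform on $Y$. Then $p_F\in P_\Delta$ and $\|p_F\|_2\le2^{(\Delta-n)/2}\le\epsilon$.

Let $\Lambda(T)$ be the set of Bob's answers under all $2^k$ keys. The map $\Lambda$ does not depend on $F$. Put $\xi=|\Lambda(T)\cap Y|$. We first show that $\xi$ is often large, even when the message is not in $Y$.

Fix $F$. For a function $f$ with values $\pm1$, inequality (2) says that
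$$E\,|E(f(M)\mid T)|\le|Ef(M)|+2\epsilon.$$
Average this over a uniformly random $f$. Khintchine's inequality [17] states that $\|w\|_2/\sqrt2\le E_f|\sum_xw_xf(x)|\le\|w\|_2$ for every real vector $w$. Hence
$$E\|p_F(\cdot\mid T)\|_2\le3\sqrt2\,\epsilon\le5\epsilon.$$

Put $J_0=(40\epsilon)^{-2}$. By the Cauchy–Schwarz inequality,
$$\Pr\{M\in\Lambda(T)\cap Y,\ \xi\le J_0\}\le5\epsilon\sqrt{J_0}=1/8.$$
So $\Pr\{\xi\le J_0\mid M_1=1\}\le1/4+2\delta$. By (2) with $f(M)=M_1$, the distributions of $T$ given $M_1=0$ and given $M_1=1$ are within statistical distance $2\epsilon$. Therefore $\Pr\{\xi\le J_0\mid M_1=0\}\le1/2$, and
$$E(\xi\mid M_1=0)\ge\mu:=\frac1{3200\,\epsilon^2}. \tag{9}$$

From now on let $F$ be uniform, and condition on $M_1=0$. Then $M$ is uniform on $2^{n-1}$ words and independent of $(F,K)$. Fano's inequality gives
$$H(T\mid F)\ge I(M;T\mid F,K)\ge(1-2\delta)(n-1)-1\ge n-4.$$
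Hence $I(T;F)\le L-n+4$. This already proves the theorem for $\sigma\le14$.

For $\sigma>14$, put $\eta=\Delta-k+\log\mu=\sigma-\log3200>0$. Let $E'$ denote expectation when $T$ and $F$ are independent and have the same marginals as before. Under $E'$ and given $T$, the variable $\xi$ is a sum of independent indicators, one for each $u$, with total mean at most $2^{k-\Delta}$. Thus
$$E'2^{\eta\xi}\le\exp(2^{\eta+k-\Delta})=e^\mu.$$
The variational inequality $I(T;F)\ge\eta E\xi-\log E'2^{\eta\xi}$ and (9) now give
$$L-n+4\ge\mu(\eta-\log e)\ge\mu(\sigma-14).\qquad∎$$

## 6 Conclusion

We have found, in the ranges stated above, how much of the term $\log S_P$ in Ryabko's key can be saved when one party knows the statistics. An informed receiver can divide it by the number of rounds, and with subexponential feedback he can asymptotically do no better. An informed sender pays $\Theta(1/\epsilon^2)$ transmitted bits for each key bit saved beyond a constant number.

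For example, take the family $P_{\lfloor n/2\rfloor}$ and $\epsilon=2\delta=2^{-\sqrt n}$. If Bob is informed, a key of $O(\sqrt n)$ bits suffices, with $\lceil\sqrt n\rceil$ rounds and $2n+o(n)$ transmitted bits. If only Alice is informed, every cipher with polynomial communication needs more than $n/2$ key bits for large $n$.

The ciphers apply to every family, although we do not claim that they are computationally efficient. The lower bounds concern the families $P_\Delta$, and other families with the same Shtarkov sum may be easier. The exact coefficient of $\Delta/r$ for a fixed positive leakage remains open.
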